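\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{amsmath,amsfonts}
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}

\newcommand{\allrooms}{\mathcal{M}}
\newcommand{\patterns}{\mathcal{P}}
\newcommand{\price}{\mathbf{p}}

\begin{document}

\title{Rental Harmony with Several Rooms per Tenant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ tenants rent $dn$ rooms, each tenant needs $d\geq 2$ rooms, and each room gets its own price. A tenant is satisfied if she receives a bundle that she likes best among all bundles at these prices. Sperner-type arguments, which allow very general preferences, satisfy a fraction of the tenants of order $1/d$. This note shows that restricting attention to identical quasilinear tenants gains very little.

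With quasilinear tenants, $n/d$ tenants can always be satisfied. When a bundle may be any $d$ rooms of one house, we construct identical quasilinear tenants of whom at most $\lceil 2n/(d+1)\rceil+d-1$ can be satisfied, whatever the prices. When a bundle is one room from each of $d$ houses, we construct identical quasilinear tenants of whom at most $\lceil Cn(\ln d)/d\rceil$ can be satisfied, where $C$ is an absolute constant. For one house whose rooms hold a fixed number $c$ of roommates, the fraction that can be guaranteed to a large group of quasilinear tenants has order exactly $d^{-1/c}$.
\end{abstract}

\section{The Problem}
\label{sec:intro}
A group of $n$ tenants rents a set $\allrooms$ of $dn$ rooms, where $d\geq 2$. Every tenant needs a \emph{bundle} of $d$ rooms. We consider two settings.
\begin{itemize}
\item \emph{One house.} Every set of $d$ rooms is a bundle.
\item \emph{Many houses.} There are $d$ houses with $n$ rooms each, and a bundle contains one room from every house. The ``houses'' may be a dormitory, an office building and a garage, or a single building on $d$ different days.
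\end{itemize}
Each room $j$ is given a price $p_j\in\mathbb{R}$, and the prices in each house must add up to the rent of that house. At every price-vector $\price$, each tenant has one or more \emph{best bundles}. We say that $k$ tenants \emph{can be satisfied} if there is a price-vector at which some $k$ tenants have pairwise-disjoint best bundles. Note that a tenant compares her bundle with all bundles, including those that nobody receives.

With one room per tenant, everybody can be satisfied. \citet{Su1999} proved this for miserly tenants, who never turn down a free room. \citet{SegalHalevi2022} extended the proof to \emph{compensable} tenants, a class that includes both the miserly and the quasilinear ones. For bundles, quasilinearity means the following.
\begin{quote}
\textbf{Quasilinear Tenants Assumption:}
Each tenant $i$ has a valuation $v_i$, which assigns a real number to every bundle. Her best bundles at $\price$ are the bundles $S$ that maximize $v_i(S)-p(S)$, where $p(S):=\sum_{j\in S}p_j$.
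\end{quote}
Shifting all prices in a house by a constant does not change the best bundles of such a tenant. We therefore ignore the total rents from now on.

With several rooms per tenant, harmony can fail. Take two houses, each with an upper and a lower room. Alice values a bundle at $100$ if its two rooms are on the same floor, Bob values it at $100$ if they are on different floors, and all other values are $0$. If one of Bob's best bundles is on a single floor, then it is cheaper by at least $200$ than the complementary bundle, so Alice does not want the complementary bundle. The same holds with the roles reversed. Hence only one of them can be satisfied. This is a quasilinear form of an example of \citet{Cloutier2010}.

The positive results are accordingly partial. They are usually stated for cakes, with pieces in place of rooms. \citet{Cloutier2010} and \citet{Lebert2013} treated two agents. \citet{Nyman2020} gave guarantees for many agents in both settings. The results of \citet{Aharoni2022} imply that, when $d$ cakes are cut into $n$ pieces each, at least $n/d$ out of $n$ agents can be satisfied. \citet{SegalHalevi2022} listed the multi-house setting among those in which guarantees for miserly tenants carry over to compensable, and hence to quasilinear, tenants.

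The closest negative results for large $d$ concern $d$-intervals, that is, unions of $d$ intervals. Building on \citet{Sgall1996}, \citet{Matousek2001} constructed pairwise-intersecting families of $d$-intervals that need $\Omega(d^2/\log d)$ piercing points, or $\Omega(d^2/\log^2 d)$ when the intervals lie on $d$ separate lines. A recent preprint removes the logarithm from the first bound \citep{Sharp2026}. Such families can be read as bad preferences for cake-cutting. In them, however, the appeal of a piece depends on its location, and so on the sizes of other pieces. In the language of rent these are price externalities, which a quasilinear tenant does not have.

This leaves open whether the loss of a factor $d$ is only the cost of allowing such general preferences. Could a constant fraction of the tenants be satisfied if they were quasilinear, or at least if they all had the same valuation? The answer is no in both settings.
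\begin{enumerate}
\item With quasilinear tenants, $\lceil n/d\rceil$ tenants can always be satisfied (Section~\ref{sec:positive}). This follows from known tools.
\item In one house, there are identical quasilinear tenants of whom at most $\lceil 9n/d\rceil$ can be satisfied. For fixed $d$ and large $n$, the fraction can be lowered to about $2/(d+1)$ (Section~\ref{sec:onehouse}).
\item In many houses, there are identical quasilinear tenants of whom at most $\lceil Cn(\ln d)/d\rceil$ can be satisfied (Sections~\ref{sec:gadget} and~\ref{sec:manyhouses}). This is the main result. A gap of order $\ln d$ remains.
\end{enumerate}
Section~\ref{sec:extensions} extends the one-house results to roommates.

\section{Quasilinear Tenants and F\"uredi's Theorem}
\label{sec:positive}
For quasilinear tenants, linear programming duality can replace Sperner's lemma, as in \citet{Bikhchandani1997}. For later use, we let every room hold $c$ tenants, so that there are $dn/c$ rooms. Until Section~\ref{sec:extensions} only $c=1$ is needed.

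\begin{lemma}
\label{lem:lp}
For any $n$ quasilinear tenants, there are a price-vector $\price$ and, for each tenant, a lottery over her best bundles at $\price$, such that the expected number of tenants in every room is $c$.
\end{lemma}
\begin{proof}
Maximize $\sum_{i,S}v_i(S)x_{i,S}$ over $x\geq 0$, subject to $\sum_S x_{i,S}=1$ for every tenant $i$ and $\sum_i\sum_{S\ni j}x_{i,S}=c$ for every room $j$. The uniform lotteries are feasible, so there is an optimal solution $x$. An optimal dual solution consists of numbers $u_i$ and $p_j$ with $u_i\geq v_i(S)-p(S)$ for all $i$ and $S$, and with equality whenever $x_{i,S}>0$.
\end{proof}

A \emph{fractional matching} in a hypergraph gives non-negative weights to the edges, with total weight at most $1$ at every vertex.

\begin{theorem*}[\citet{Furedi1981}]
Let $r\geq 3$, and consider an $r$-uniform hypergraph that contains no projective plane of order $r-1$. If it has a fractional matching of total weight $n$, then it has at least $n/(r-1)$ pairwise-disjoint edges.
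\end{theorem*}

\begin{theorem}
\label{thm:positive}
In both settings, among any $n$ quasilinear tenants, $\lceil n/d\rceil$ can be satisfied.
\end{theorem}
\begin{proof}
Take the lotteries of Lemma~\ref{lem:lp}. Form a hypergraph on the tenants and the rooms, with an edge $\{i\}\cup S$ whenever $x_{i,S}>0$. It is $(d+1)$-uniform, and $x$ is a fractional matching of weight $n$.

Every edge contains exactly one tenant. In a projective plane no set of points meets every line exactly once, since any two points lie on a line and any single point is missed by a line. So the hypergraph contains no projective plane, and F\"uredi's theorem applies.
\end{proof}

\section{One House and Triangular Patterns}
\label{sec:onehouse}
In all our negative results the tenants share one valuation $v$. The task is then to bound the number of pairwise-disjoint best bundles of $v$, at all price-vectors.

In one house we use valuations of a simple form. Let $\patterns$ be a family of sets of rooms, called \emph{patterns}, each of size at most $d$. Define
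\begin{align}
\label{eq:overlap}
v(S):=\max_{P\in\patterns}|S\cap P|.
\end{align}
Fix a price-vector, shifted so that the lowest price is $0$. Call a room \emph{free} if its price is $0$, and \emph{attractive} if its price is less than $1$. The \emph{weight} of room $j$ is $w_j:=\max(0,1-p_j)$, and $w(P):=\sum_{j\in P}w_j$.

\begin{lemma}
\label{lem:free}
If at least $d$ rooms are free, then every best bundle contains all the attractive rooms of some maximum-weight pattern.
\end{lemma}
\begin{proof}
For any pattern $P$, take its attractive rooms and complete them to a bundle with free rooms. This bundle has utility at least $w(P)$. Now let $S$ be a best bundle, and let $P$ attain the maximum in \eqref{eq:overlap}. Then
\begin{align*}
\max_{P'\in\patterns}w(P')\leq v(S)-p(S)\leq\sum_{j\in S\cap P}(1-p_j)\leq w(S\cap P)\leq w(P).
\end{align*}
Hence $P$ has maximum weight, and $w(P\setminus S)=0$.
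\end{proof}

Free rooms are found as follows. For every best bundle $S$, fix a pattern $P$ that attains $v(S)$, and call the rooms of $S\setminus P$ \emph{spare}. Replacing a spare room by another room does not lower the value. Therefore, \emph{if a best bundle misses some free room, then all its spare rooms are free}.

Our patterns come from a classical intersecting family \citep{Erdos1975}. A \emph{triangle of order $k$} consists of $\binom{k+1}{2}$ rooms, arranged in rows $R_1,\ldots,R_k$ with $|R_i|=k+1-i$. A pattern of the triangle consists of one whole row $R_i$, called its \emph{base}, and one room from each of $R_1,\ldots,R_{i-1}$. Every pattern has $k$ rooms, and every two patterns intersect. The next lemma shows that prices cannot make this intersection irrelevant.

\begin{lemma}
\label{lem:triangle}
If a triangle contains an attractive room, then any two of its maximum-weight patterns share an attractive room.
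\end{lemma}
\begin{proof}
Let the patterns be $P$ and $P'$, with bases $R_i$ and $R_{i'}$, where $i\leq i'$. Since $w(P)>0$, one of the rows $R_1,\ldots,R_i$ contains an attractive room. Let $R_\ell$ be the last such row. By maximality, $P'$ contains a heaviest room $j$ of $R_\ell$, and this room is attractive. If $\ell=i$, then $j\in P$.

Otherwise, $P$ has a single room in $R_\ell$, and its rooms in later rows have weight $0$. Compare $P$ with the pattern that has base $R_\ell$ and agrees with $P$ in the earlier rows. That pattern is not heavier than $P$, so $P$ contains every attractive room of $R_\ell$. Again $j\in P$.
\end{proof}

\begin{theorem}
\label{thm:onehouse}
Let $n\geq 1$ and $d\geq 2$. In the one-house setting:
\begin{enumerate}
\item[(a)] There are identical quasilinear tenants of whom at most $\lceil 2n/(d+1)\rceil+d-1$ can be satisfied.
\item[(b)] There are identical quasilinear tenants of whom at most $\lceil 9n/d\rceil$ can be satisfied.
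\end{enumerate}
\end{theorem}
\begin{proof}
Let $k:=d$ for part (a) and $k:=\lfloor d/2\rfloor$ for part (b). Partition the rooms into $G:=\lceil dn/\binom{k+1}{2}\rceil$ triangles of order $k$. If needed, complete the last triangle with fictitious rooms, which have weight $0$ and belong to no bundle. Let $\patterns$ consist of the patterns of all triangles, and define $v$ by \eqref{eq:overlap}.

Fix a price-vector and a collection of pairwise-disjoint best bundles. Suppose first that at least $d$ rooms are free. Lemma~\ref{lem:free} associates a maximum-weight pattern with each bundle. The maximum weight is positive, since every room lies in a pattern. By Lemma~\ref{lem:triangle}, the patterns of different bundles come from different triangles. So there are at most $G$ bundles.

Suppose now that fewer than $d$ rooms are free. If two bundles of the collection have spare rooms, then one of the two misses a free room, so its spare rooms are free. All other bundles miss these rooms, so \emph{all} spare rooms in the collection are free. We use this separately in each part.

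In part (a), it follows that at most $d-1$ bundles have a spare room. Every other bundle is itself a pattern, and each triangle accounts for at most one of these. So there are at most $G+d-1$ bundles, where $G=\lceil 2n/(d+1)\rceil$.

In part (b), every bundle has at least $d/2$ spare rooms, so two bundles would give $d$ free rooms. Hence there is at most one bundle. Finally, $\binom{k+1}{2}\geq d^2/9$ for every $d\geq 2$, so $1\leq G\leq\lceil 9n/d\rceil$.
\end{proof}

\section{Gatherers and Spreaders}
\label{sec:gadget}
The proof above relies on the tenant's freedom to take all the attractive rooms of a pattern. With many houses this freedom is gone. Two attractive rooms may lie in the same house, and then two tenants can avoid each other by taking one each. We need another source of conflict.

Number the rooms of each house by $[n]:=\{1,\ldots,n\}$, and call the number of a room its \emph{floor}. Let $H$ be a set of $h$ houses, let $W\subseteq[n]$ be a non-empty \emph{list} of floors, and let $\varepsilon>0$. A choice of one room in each house of $H$ is a vector $y\in[n]^H$. Write $N_j(y)$ for the number of its rooms on floor $j$, and $z(y):=\sum_{j\in W}N_j(y)$ for the number of its rooms on listed floors. Define two valuations:
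\begin{align*}
\alpha_{H,W}(y)&:=(1+\varepsilon)\,z(y)+\frac{\varepsilon}{2h}\sum_{j\in W}N_j(y)^2,
\\
\beta_{H,W}(y)&:=z(y)+\varepsilon\cdot\bigl|\{j\in W: N_j(y)>0\}\bigr|.
\end{align*}
Both lie between $z(y)$ and $(1+2\varepsilon)z(y)$, so for small $\varepsilon$ both mainly reward listed floors. Beyond that, $\alpha$ describes a \emph{gatherer}, who likes her rooms to be on the same floor, and $\beta$ describes a \emph{spreader}, who likes his rooms to be on different floors. These opposite tastes are adapted from the cake preferences in Theorem~7 and Section~6 of \citet{Cloutier2010}.

\begin{lemma}
\label{lem:gadget}
Suppose that, at the same prices, $y$ is a best choice for $\alpha_{H,W}$ and $y'$ is a best choice for $\beta_{H,W}$. If $z(y')\geq|W|$, then $y$ and $y'$ share a room.
\end{lemma}
\begin{proof}
Suppose that $y_t\neq y'_t$ for all $t\in H$. If the two tenants swap their rooms in some of the houses, the sum of their payments stays the same. So no swap can increase the sum of their values.

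First, $y'_t\in W$ implies $y_t\in W$. Otherwise, a swap in house $t$ would raise $\alpha$ by more than $1+\varepsilon$ and lower $\beta$ by at most $1+\varepsilon$. We can therefore define a directed multigraph on $W$, with an arc from $y'_t$ to $y_t$ for every house $t$ with $y'_t\in W$. It has no loops, and the out-degree of floor $j$ is $N_j(y')$.

Second, this graph has no directed cycle. Suppose $j_1\to\cdots\to j_q\to j_{q+1}=j_1$ is a cycle. In the house of its $i$-th arc, let $\delta_i$ be the price of floor $j_i$ minus the price of floor $j_{i+1}$. The spreader could take the gatherer's rooms in all these $q$ houses without changing his value, so $\sum_i\delta_i\leq 0$. The gatherer could take the spreader's room in the $i$-th house alone, so
\begin{align*}
\frac{\varepsilon}{h}\bigl(N_{j_i}(y)-N_{j_{i+1}}(y)+1\bigr)\leq\delta_i.
\end{align*}
Summing over $i$ gives $\varepsilon q/h\leq 0$, which is false.

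So some vertex has out-degree $0$. Since there are at least $|W|$ arcs, some vertex $j$ has out-degree at least $2$. Follow a directed path from $j$ to a vertex $j'$ of out-degree $0$, and swap the rooms in the houses of this path. The spreader gains floor $j'$ and loses no floor, so $\beta$ rises by $\varepsilon$. The gatherer has one room less on floor $j'$ and one more on floor $j$, so $\alpha$ falls by at most $(2h-1)\varepsilon/(2h)<\varepsilon$. This is a contradiction.
\end{proof}

\section{Many Houses}
\label{sec:manyhouses}
Lemma~\ref{lem:gadget} needs two tenants with the same list and opposite roles. The spreader must also actually use the list, although the prices may make any particular list too expensive. So we offer the tenants many lists, most of which contain a cheap floor whatever the prices are. Such a family of lists is known as a disperser \citep{Sipser1988}, and the usual random construction provides one.

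\begin{lemma}
\label{lem:lists}
Let $k,Q,x$ be positive integers with $x\leq n$. There are $Q$ non-empty lists, not necessarily distinct, each with at most $k$ floors, such that every set of $x$ floors is disjoint from at most a fraction
\begin{align*}
\gamma:=\frac{n}{xk}+\frac{n\ln(en/x)}{kQ}
\end{align*}
of the lists.
\end{lemma}
\begin{proof}
Form each list from $k$ independent uniformly random floors. A given set of $x$ floors is disjoint from a given collection of more than $\gamma Q$ lists with probability at most $e^{-xk\gamma Q/n}=e^{-Q}(en/x)^{-x}$. There are at most $(en/x)^x$ sets and at most $2^Q$ collections, so the construction fails with probability less than $1$.
\end{proof}

Opposite roles will be arranged by dividing the houses into blocks, and giving each tenant a binary word that specifies her role in every block. Doing this in a single stage costs two logarithmic factors, one for the number of lists and one for the length of the words. To save one of them, we use several levels. The first level has few lists, which are long, and few blocks. Later levels have more and shorter lists. Only the last level, whose blocks are the smallest, has long words.

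\begin{theorem}
\label{thm:manyhouses}
There is an absolute constant $C$ with the following property. For all $n\geq 1$ and $d\geq 2$, in the setting with $d$ houses of $n$ rooms, there are identical quasilinear tenants of whom at most $\lceil Cn(\ln d)/d\rceil$ can be satisfied.
\end{theorem}
\begin{proof}
Let $A:=256$ and $C:=192A^2$; we make no attempt to optimize these. Let $s\geq 0$ be the smallest integer for which $L:=4^s\geq\ln d$, so that $L<4\ln d$. Let $K:=\lfloor d/(24L)\rfloor$. If $K<A$, then $d<96A\ln d$ and the claimed bound is at least $n$. So assume $K\geq A$. In particular,
\begin{align}
\label{eq:K}
K\geq\frac{d}{48L}>\frac{d}{192\ln d}.
\end{align}
Define $G:=\lceil An/K\rceil$, and for every level $i\in\{0,\ldots,s\}$,
\begin{align*}
k_i:=4^{s-i}K,
&&
x_i:=\lceil 2^{i-s}An/K\rceil\leq n.
\end{align*}

\paragraph{Blocks.}
Set aside one house as the \emph{key house}. From the other houses form disjoint \emph{blocks}: three blocks at each level $i<s$, and $8L$ blocks at level $s$. A block of level $i$ has $2k_i$ houses. Altogether this uses
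\begin{align*}
1+8K(L-1)+16KL\leq 24KL\leq d
\end{align*}
houses. The remaining houses do not affect the valuation, and we ignore them.

Give all houses in the blocks of level $i$ the same weight $\omega_i$, chosen so that their total weight is $1$. Give the key house weight $1$.

\paragraph{Plans and lists.}
A \emph{plan} is a sequence $\pi=(g,a_0,\ldots,a_{s-1})$, where $g\in[G]$ is its \emph{root} and each $a_i\in\{0,1\}^3$ is a word. Its prefix of level $i$ is $(g,a_0,\ldots,a_{i-1})$. Thus the prefix of level $0$ is the root, and the prefix of level $s$ is the whole plan.

There are $8^iG$ prefixes of level $i$. Assign lists to them by Lemma~\ref{lem:lists}, with $k=k_i$, $Q=8^iG$ and $x=x_i$. Write $W_i(\pi)$ for the list of the level-$i$ prefix of $\pi$. This is the list that $\pi$ uses in the blocks of level $i$. In the key house, $\pi$ uses the list $W_s(\pi)$.

Since $en/x_i\leq e2^sK/A\leq d$, we have $\ln(en/x_i)\leq 4^s$. So the fraction $\gamma_i$ given by Lemma~\ref{lem:lists} at level $i$ satisfies
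\begin{align}
\label{eq:gamma}
\gamma_i\leq\frac{2^{i-s}+2^{-i}}{A},
&&\text{and hence}&&
\gamma_s+\sum_{i=0}^s\gamma_i<\frac{6}{A}.
\end{align}

\paragraph{The valuation.}
Fix $K$ codewords in $\{0,1\}^{8L}$, any two of which differ in at least $2L$ positions. They can be chosen greedily \citep{Gilbert1952}: by Hoeffding's inequality each codeword rules out at most a fraction $e^{-L}$ of all words, and $e^L\geq d\geq K$. For every plan $\pi$, assign distinct codewords to the floors of $W_s(\pi)$, of which there are at most $K$.

A plan $\pi$ is \emph{admissible} for a bundle $S$ if the room of $S$ in the key house is on a floor of $W_s(\pi)$. In that case, let $a_s$ be the codeword of this floor. Now every level $i$ has a word $a_i$, with one bit for each of its blocks. \emph{Two different words of the same level differ in at least a quarter of their positions.}

Let $S_H$ be the restriction of $S$ to a block $H$, and let $\varepsilon:=2/(A(s+1))$. Define $v_\pi(S)$ as a sum over all blocks, in which a block $H$ of level $i$ contributes
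\begin{align*}
&\omega_i\cdot\alpha_{H,W_i(\pi)}(S_H)&&\text{if the bit of $H$ in $a_i$ is $0$,}
\\
&\omega_i\cdot\beta_{H,W_i(\pi)}(S_H)&&\text{if the bit of $H$ in $a_i$ is $1$.}
\end{align*}
The common valuation $v(S)$ is the maximum of $v_\pi(S)$ over the admissible plans, or $0$ if there are none.

Let the \emph{deficit} $D_\pi(S)$ be the total weight of the houses, in all blocks, in which the floor of $S$ is not on the list used by $\pi$. Since $\alpha$ and $\beta$ lie between $z$ and $(1+2\varepsilon)z$,
\begin{align}
\label{eq:deficit}
s+1-D_\pi(S)\;\leq\; v_\pi(S)\;\leq\; s+1-D_\pi(S)+4/A.
\end{align}

Now fix a price-vector and a collection of pairwise-disjoint best bundles. We bound its size in three steps.

\paragraph{Step 1: few bundles contain many very cheap rooms.}
Order the rooms of each house by increasing price, breaking ties arbitrarily. In a house of level $i$, call the first $x_i$ rooms \emph{cheap} and the first $x_i-1$ rooms \emph{bargains}. Do the same in the key house with $x_s$. A room that is not a bargain costs at least as much as every cheap room in its house.

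Give each bargain the weight of its house. The total weight of all bargains is
\begin{align*}
(x_s-1)+\sum_{i=0}^s(x_i-1)<\frac{3An}{K}.
\end{align*}
Call a bundle \emph{lucky} if its bargains weigh at least $6/A$, and \emph{ordinary} otherwise. Since the bundles are disjoint, at most $A^2n/(2K)$ of them are lucky.

\paragraph{Step 2: every ordinary bundle has a small deficit.}
Call a house \emph{bad} for a plan if the list that the plan uses there contains no floor of a cheap room. A uniformly random plan has a uniformly random prefix at each level. So by \eqref{eq:gamma}, there is a plan $\pi^*$ whose bad houses, including possibly the key house, weigh less than $6/A$.

Let $S$ be an ordinary bundle of the collection. In every house that is not bad for $\pi^*$, and in which $S$ does not have a bargain, replace the room of $S$ by a cheap room on a floor listed by $\pi^*$. The resulting bundle $S^*$ costs no more than $S$. The houses excluded from this operation weigh less than $12/A<1$, so the key house is not one of them. Hence $\pi^*$ is admissible for $S^*$, and $D_{\pi^*}(S^*)<12/A$. Since $S$ is a best bundle, \eqref{eq:deficit} gives
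\begin{align*}
v(S)\geq v(S^*)>s+1-12/A>0.
\end{align*}
So $v(S)=v_\pi(S)$ for some admissible plan $\pi$. Fix one, and call it the plan of $S$. By \eqref{eq:deficit} again, $D_\pi(S)<16/A=1/16$.

Call a block \emph{thin} for $S$ if fewer than half of the rooms of $S$ in it are on floors listed by $\pi$. At a level with $b$ blocks, a thin block contributes more than $1/(2b)$ to the deficit. Therefore, at every level, fewer than an eighth of the blocks are thin for $S$.

\paragraph{Step 3: the plans of ordinary bundles have different roots.}
Suppose two ordinary bundles $S,S'$ of the collection have plans $\pi,\pi'$ with the same root. Let their words be $a_0,\ldots,a_s$ and $a'_0,\ldots,a'_s$. These sequences are different: if $\pi=\pi'$, then $a_s\neq a'_s$, because $S$ and $S'$ have different rooms in the key house.

Let $i$ be the first level with $a_i\neq a'_i$. The two plans have the same prefix of level $i$, so they use the same list $W$ at this level, and $|W|\leq k_i$. The words $a_i$ and $a'_i$ differ on at least a quarter of the blocks of level $i$. By Step~2, one of these blocks, say $H$, is thin for neither bundle. Without loss of generality its bit is $0$ in $a_i$ and $1$ in $a'_i$.

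Changing $S$ inside $H$ keeps $\pi$ admissible and keeps all its words. Since $v\geq v_\pi$ on all such bundles, with equality at $S$, the restriction $S_H$ is a best choice for $\alpha_{H,W}$ at the prices $\price/\omega_i$. Likewise, $S'_H$ is a best choice for $\beta_{H,W}$ at these prices. The block has $2k_i$ houses and is not thin for $S'$, so $z(S'_H)\geq k_i\geq|W|$. By Lemma~\ref{lem:gadget}, $S$ and $S'$ share a room, a contradiction.

\medskip
So there are at most $G$ ordinary bundles. By Step~1 and \eqref{eq:K}, the size of the collection is at most
\begin{equation*}
\left\lceil\frac{An}{K}\right\rceil+\left\lfloor\frac{A^2n}{2K}\right\rfloor
\leq\left\lceil\frac{A^2n}{K}\right\rceil
\leq\left\lceil\frac{Cn\ln d}{d}\right\rceil.
\qedhere
\end{equation*}
\end{proof}

\begin{remark*}
If $n\leq d/(C\ln d)$, then at every price-vector any two best bundles of this valuation overlap, so only one tenant can be satisfied. In contrast, Theorem~\ref{thm:positive} satisfies two tenants as soon as $n>d$.
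\end{remark*}

\section{Extensions}
\label{sec:extensions}
Consider first \emph{extra agents}. The proofs of Theorems~\ref{thm:onehouse} and~\ref{thm:manyhouses} bound the number of disjoint best bundles of a single valuation. So the same bounds hold however many additional applicants with that valuation compete for the $dn$ rooms.

Next, consider \emph{multi-cake division}. Theorem~\ref{thm:manyhouses} transfers to cakes by a substitution from \citet{SegalHalevi2022}: a piece of length $x$ is treated as a room of price $1/x$, with $1/0=\infty$. The resulting agents never choose an empty piece. Their preferences are closed, because their utilities are continuous as functions into $[-\infty,\infty)$. Their best selections do not change if the infinite prices are replaced by sufficiently high finite ones. Hence, however $d$ cakes are cut into $n$ pieces each, at most $\lceil Cn(\ln d)/d\rceil$ of these agents have disjoint best selections.

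Finally, consider \emph{roommates} in one house. There are $n$ tenants and $m$ rooms, each room holds $c$ tenants, and $cm=dn$. A bundle is any set of $d$ distinct rooms, and $p_j$ is the price paid by each occupant of room $j$. A set of tenants can be satisfied if, at some price-vector, they can be given best bundles with no room used more than $c$ times. The exponent in the next theorem parallels the one for piercing $(c+1)$-wise intersecting $d$-intervals; see \citet{Sharp2026}.

\begin{theorem}
\label{thm:roommates}
For every $c\geq 1$ there is a constant $C_c$ such that the following holds in one house with rooms of capacity $c$, whenever $2\leq d\leq m$ and $cm=dn$.
\begin{enumerate}
\item[(a)] Among any $n$ quasilinear tenants, at least $n/(4e\,d^{1/c})$ can be satisfied.
\item[(b)] There are identical quasilinear tenants of whom at most $C_c\lceil n/d^{1/c}\rceil$ can be satisfied.
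\end{enumerate}
\end{theorem}
\begin{proof}
(a) We use sampling with alteration, as is standard for sparse packing problems \citep{Bansal2012}. Let $\theta:=1/(2e\,d^{1/c})$. Invite each tenant independently with probability $\theta$, and let each invited tenant draw a bundle from her lottery in Lemma~\ref{lem:lp}. Then dismiss every tenant who drew an overfull room.

Fix an invited tenant and her bundle. Each of her rooms is drawn by at most $\theta c$ other tenants in expectation. By independence, it is drawn by $c$ or more of them with probability at most $(\theta c)^c/c!\leq(e\theta)^c$. So she is dismissed with probability at most $d(e\theta)^c\leq 1/2$. The expected number of remaining tenants is thus at least $n\theta/2$.

(b) Let $q:=\lfloor(d/(2c+2))^{1/c}\rfloor$. If $q=0$, then $d^{1/c}<4$ and any $C_c\geq 4$ will do. So assume $q\geq 1$. Partition the rooms into $G:=\lceil m/q^{c+1}\rceil$ groups, adding fictitious rooms as before, and identify each group with $[q]^{c+1}$. A pattern of a group is given by functions $f_k:[q]^k\to[q]$ for $k=0,\ldots,c$, and consists of the rooms
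\begin{align*}
\bigl\{\,y\in[q]^{c+1}: y_{k+1}=f_k(y_1,\ldots,y_k)\text{ for some }k\,\bigr\}.
\end{align*}
It has at most $(c+1)q^c\leq d/2$ rooms, and every room lies in some pattern. Define $v$ by \eqref{eq:overlap}, and fix a price-vector with lowest price $0$.

We claim that, in a group with an attractive room, any $c+1$ maximum-weight patterns $P_0,\ldots,P_c$ share an attractive room. Call a sequence $u\in[q]^k$ \emph{live} if some attractive room extends it. By induction on $k$, we find a live sequence of length $k$ whose attractive extensions all lie in each of $P_0,\ldots,P_{k-1}$. For $k=0$ take the empty sequence. Given such a sequence $u$ of length $k\leq c$, let $f_k$ be the corresponding function of the pattern $P_k$.
\begin{itemize}
\item If $(u,f_k(u))$ is live, take it. All its extensions lie in $P_k$.
\item Otherwise, changing the value $f_k(u)$ removes no attractive room from $P_k$, so by maximality it adds none. Thus $P_k$ already contains every attractive extension of $u$, and we take any live sequence of length $k+1$ that extends $u$.
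\end{itemize}
The sequence of length $c+1$ is the required room.

Now consider $\nu\geq 3c$ best bundles that use no room more than $c$ times. At least $2c$ of them miss a given free room. Each of these has at least $d/2$ spare rooms, all free. Since each room is counted at most $c$ times, at least $d$ rooms are free. So Lemma~\ref{lem:free} associates a maximum-weight pattern with each bundle. By the claim, at most $c$ bundles have their patterns in the same group. Hence $\nu\leq cG$.

In all cases, then, at most $3cG$ tenants can be satisfied. Since $q\geq\frac12(d/(2c+2))^{1/c}$ and $m=dn/c$, the ratio $m/q^{c+1}$ is at most $n/d^{1/c}$ times a constant that depends only on $c$.
\end{proof}

\section{Future Work}
For many houses, the fraction of a large group of quasilinear tenants that can always be satisfied lies between $1/d$ and $O((\ln d)/d)$. Is the logarithm necessary? In our construction it comes from Lemma~\ref{lem:lists}, and we do not know how to avoid it. For one house, the fraction lies between $1/d$ and $2/(d+1)$. Which constant is correct? Finally, does the order $d^{-1/c}$ of Theorem~\ref{thm:roommates} also hold for roommates in many houses?

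\end{document}
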